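# Partially observable restless bandits with imperfect restarts: sharp conditions for indexability and Whittle index computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Akbarzadeh and Mahajan proved that two families of partially observable restless bandits are indexable when activation restarts the arm perfectly. We determine how far this hypothesis can be relaxed. Let $\beta$ be the discount factor and $\kappa$ the Dobrushin coefficient of the belief update under activation, so that a perfect restart has $\kappa=0$. Under any observation model, $\beta+\beta\kappa\le1$ implies indexability. Conversely, in both families with at least three states, *every* active matrix with $\beta+\beta^2\kappa>1$ belongs to a non-indexable arm, except for the identity matrix when nothing is observed. When activation reveals the new state, neither inequality can be improved. We also show that, for deteriorating arms, indexability survives arbitrary loss rates of restart commands and of their acknowledgments, at every discount factor. For perfect restarts, we give an explicit Whittle index without monotonicity assumptions and compute it for $K$ information states in $O(K\log K)$ operations.

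## 1. Introduction

In machine maintenance, sensor scheduling and health outreach, a few servers are shared among many processes that evolve unobserved. Such problems are restless bandits, and solving them exactly is intractable [1]. Whittle's heuristic [2] ranks the arms by an index computed for each arm separately. The index exists only if the arm is *indexable*, which is hard to verify when the state is a belief on more than two hidden states.

Akbarzadeh and Mahajan [3] proved indexability for any finite number of hidden states under the *restart property*: activation redraws the state from a fixed distribution. They treat two observation models. In model A nothing is observed, and in model B the new state is observed after activation. Their theorem places no restriction on the passive dynamics, the costs or the discount factor. It does not apply if a repair leaves any trace of the old state or can fail.

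Several related results are known.

- For fully observed arms, [4] gives four sufficient conditions, one of which permits a small departure from the restart property. Imperfect maintenance is studied in [5], and resets over unreliable channels arise in age-of-information scheduling [6].
- For multi-state arms whose *current* state is revealed by activation, indexability is known for $\beta\le1/2$ [7]. For three states it is also known under a condition linking $\beta$ to the discrepancy between active and passive belief updates [8].
- Threshold structure for model B has been extended to Borel spaces [9], still with perfect restarts.

To our knowledge, no condition on the active dynamics has been shown to be necessary for a guarantee like that of [3].

This paper makes the following contributions.

- We give a sufficient condition for indexability under any observation model (Theorem 1). It contains the indexability theorem of [3] and all four conditions of [4, Proposition 2].
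- We prove a converse for each individual active matrix (Theorem 2). In model B, the tolerable departure from a restart lies between $(1-\beta)/\beta$ and $(1-\beta)/\beta^2$, and both values occur. In model A with $\beta>(\sqrt5-1)/2$, only restarts and the identity guarantee indexability.
- We introduce a model C, containing both models of [3], in which restarts and their reports can be lost. It is indexable for all loss rates and discount factors under the monotonicity conditions that [3] uses for index computation (Theorem 3).
- For perfect restarts, we replace the adaptive greedy algorithm of [3] for model B by a formula (Theorem 4).

Sections 2 and 3 describe the models and the solution concept. Section 4 presents the indexability results and Section 5 the index formula. The longer proofs are in Section 6, and Section 7 concludes.

### 1.1. Notations and Definitions

Probability mass functions on a finite set $\mathcal X$ are row vectors, called beliefs. They form the simplex $\mathcal P(\mathcal X)$, with vertices $\delta_x$. A belief is *interior* if all its entries are positive. Functions on $\mathcal X$ are column vectors, so $\pi f$ is an expectation, and $\mathbf 1$ is the all-ones column.

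We write $[\pi]$ for the point mass at the belief $\pi$, and $\|m\|_+$ for the mass of the positive part of a signed measure $m$. Finally, $s^+=\max\{s,0\}$ and $0^0=1$.

## 2. Model and Problem Formulation

### 2.1. Restless Bandit Process with imperfect restart

An arm has a hidden state in a finite set $\mathcal X$. The state moves according to a stochastic matrix $P$ under the passive action $0$, and according to $R$ under the active action $1$. The per-step cost $c(x,a)$ may have either sign, since adding a constant changes nothing. The restart property of [3] says that $R=\mathbf 1Q$ for some belief $Q$. We do not assume it.

Each transition may produce an observation from a finite set. Three cases are of particular interest.

- **Model A.** $R$ is arbitrary and there are no observations.
- **Model B.** $R$ is arbitrary. The new state is observed after an active step, and nothing is observed after a passive step.
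- **Model C.** Passive steps produce no observation. Independently of the past, an activation has one of three outcomes:
  - with probability $p_1$, the state is redrawn from $Q$ and reported;
  - with probability $p_0$, it is redrawn from $Q$ and no report arrives;
  - with probability $q=1-p_0-p_1<1$, the attempt fails, the state moves according to $P$, and no report arrives.

In model C, let $\zeta=q+p_0$ be the probability of no report, and write
$$c(x,0)=\phi(x),\qquad c(x,1)=q\phi(x)+(1-q)\rho(x).$$
Thus $\rho$ is the cost of a successful restart. The two models of [3] are the cases $p_0=1$ and $p_1=1$.

### 2.2. Partially-observable Restless Multi-armed Bandit Problem

**Problem 1.** Given $n$ independent arms, a number $m<n$ and $\beta\in(0,1)$, activate $m$ arms at each time, using past actions and observations, so as to minimize $\mathbb E\sum_{t\ge0}\beta^t\sum_i c^i(X^i_t,A^i_t)$.

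We omit the normalizing factor $1-\beta$ of [3], which does not affect the index.

### 2.3. Some Examples

**Example 1.** A technician overhauls a machine, and the quality of the result depends on the previous wear. This is model B if the machine is tested afterwards, and model A otherwise.

**Example 2.** A controller sends reset commands to remote devices over a lossy link, and the devices reply over another lossy link. Silence leaves open whether the reset took place. This is model C.

### 2.4. Belief State

The belief is a sufficient statistic for an arm [10]. Let $T_a(\pi)$ be the law of the next belief when action $a$ is taken at belief $\pi$. In all three models $T_0(\pi)=[\pi P]$, while
$$
T_1(\pi)=
\begin{cases}
[\pi R] & \text{in model A},\\
\sum_x(\pi R)_x[\delta_x] & \text{in model B},\\
\zeta\,[(q\pi P+p_0Q)/\zeta]+p_1\sum_xQ_x[\delta_x] & \text{in model C}.
\end{cases}
$$
The first term for model C is absent when $\zeta=0$.

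We measure the departure from a restart by
$$
\kappa=\sup_{\pi,\pi'}\|T_1(\pi)-T_1(\pi')\|_+,\qquad
\eta=\sup_{\pi,\pi'}\|T_1(\pi)-T_1(\pi')-T_0(\pi)\|_+ .
$$
Clearly $0\le\eta\le\kappa\le1$. In model B,
$$\kappa=\max_{x,x'}\sum_y(R_{xy}-R_{x'y})^+$$
is the Dobrushin coefficient of $R$. In model A, $\kappa=0$ under the restart property and $\kappa=1$ otherwise.

## 3. Whittle index policy solution concept

Fix one arm and charge a penalty $\lambda\in\mathbb R$ per activation. The value function is the unique bounded solution of
$$
V_\lambda(\pi)=\min_{a\in\{0,1\}}H_\lambda(\pi,a),\qquad
H_\lambda(\pi,a)=\pi c(\cdot,a)+\lambda a+\beta\int V_\lambda\,dT_a(\pi),
\tag{1}
$$
and choosing a minimizing action at each belief is optimal [11]. The advantage of activation is
$$\Delta_\lambda(\pi)=H_\lambda(\pi,0)-H_\lambda(\pi,1).$$

**Definition 1 (Indexability and Whittle index).** The passive set is $\mathcal W_\lambda=\{\pi\in\mathcal P(\mathcal X):\Delta_\lambda(\pi)<0\}$. The arm is *indexable* if $\mathcal W_\lambda$ is non-decreasing in $\lambda$. Its Whittle index is then $w(\pi)=\inf\{\lambda:\pi\in\mathcal W_\lambda\}$.

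The Whittle index policy activates $m$ arms of largest index.

**Definition 2 (Safe matrix).** Fix $\beta$ and one of models A and B. The matrix $R$ is *safe* if the arm is indexable for every passive matrix $P$ and every cost $c$ on the same state space.

In these terms, [3, Theorem 1] says that matrices with $\kappa=0$ are safe.

## 4. Indexability for models A, B and C

**Theorem 1.** *Under any observation model, if $\beta(1+\eta)\le1$, then $\Delta_\lambda(\pi)$ is non-increasing in $\lambda$ for every $\pi$. In particular, the arm is indexable.*

**Proof.** Fix $\lambda<\lambda'$ and put
$$u=\frac{V_{\lambda'}-V_\lambda}{\lambda'-\lambda},\qquad h_a(\pi)=a+\beta\int u\,dT_a(\pi),\qquad M=\sup u .$$
The discounted number of activations of any policy lies in $[0,1/(1-\beta)]$, so $u$ does too. From (1),
$$
\Delta_\lambda-\Delta_{\lambda'}=(\lambda'-\lambda)(h_1-h_0),\qquad u\le\max\{h_0,h_1\}.
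\tag{2}
$$
Since $h_0\le\beta M$ and $h_1\ge1$, it follows that
$$M\le\sup h_1.\tag{3}$$

The signed measure $T_1(\pi')+T_0(\pi)-T_1(\pi)$ has total mass $1$ and negative part of mass at most $\eta$. Integrating $u$ against it gives
$$h_1(\pi')+h_0(\pi)-h_1(\pi)\le\beta(1+\eta)M\le M .$$
Taking the supremum over $\pi'$ and using (3), we get $h_0(\pi)\le h_1(\pi)$. Now apply (2). ∎

The quantity $h_1-h_0$ is a finite-difference form of Niño-Mora's marginal workload [12], and slope comparisons also underlie [4]. The improvement comes from using (3) in place of $M\le1/(1-\beta)$.

The next theorem is our main result.

**Theorem 2.** *Consider model A or model B with $|\mathcal X|\ge3$.*

1. *If $\beta+\beta\kappa\le1$, then $R$ is safe.*
2. *If $\beta+\beta^2\kappa>1$, then $R$ is not safe. The only exception is $R=I$ in model A, which is safe for every $\beta$.*
3. *In model B both bounds are best possible. For each $\kappa\in[0,1]$ there are matrices $R'$ and $R''$ with coefficient $\kappa$ such that $R'$ is safe exactly when $\beta+\beta\kappa\le1$, and $R''$ is safe exactly when $\beta+\beta^2\kappa\le1$.*

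The proof is in Section 6.1. Parts 1 and 2 immediately turn the theorem of [3] into an equivalence.

**Corollary 1.** *Let $|\mathcal X|\ge3$. In model B, $R$ is safe for all $\beta$ if and only if it has the restart property. In model A, for each fixed $\beta>(\sqrt5-1)/2$, $R$ is safe if and only if it has the restart property or $R=I$.*

To tolerate large imperfections at large discount factors, one must therefore restrict the passive dynamics or the costs. Model C does so, because a failed attempt acts as a passive step.

**Assumption 1.** The sequences $QP^k\rho$ and $QP^k(\phi-\rho)$, $k\ge0$, are non-decreasing.

This holds if $\rho$ and $\phi-\rho$ are non-decreasing in the state and $P$ stochastically dominates the identity. These conditions are part of the setting of the threshold theorem in [3].

**Theorem 3.** *In model C, the following statements hold.*

1. *If $qp_0=0$ or $\beta+\beta\zeta\le1$, the arm is indexable.*
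2. *Under Assumption 1, the arm is indexable for all $q,p_0,p_1$ and $\beta$.*
3. *If $qp_0>0$ and $\beta+\beta^2\zeta>1$, there is a non-indexable five-state arm with these parameters. So Assumption 1 cannot be dropped from part 2.*

The proof is in Section 6.2.

#### Some remarks

1. The proof of Theorem 1 applies verbatim to fully observed finite arms. Each condition of [4, Proposition 2] implies $\eta\le(1-\beta)/\beta$. This is immediate for the restart property, for $\beta<1/2$, and for $\max_x\sum_y(P_{xy}-R_{xy})^+\le(1-\beta)/\beta$. The remaining condition is
$$\max_{x,x'}\sum_y(\beta R_{xy}-R_{x'y})^+\le(1-\beta)^2/\beta,\tag{4}$$
which gives $\kappa\le(1-\beta)^2/\beta+(1-\beta)=(1-\beta)/\beta$.

2. Take model B with $\beta=0.99$, the value used in the experiments of [3]. Every matrix with $\kappa\le0.0101$ is safe, and no matrix with $\kappa\ge0.0103$ is. For the matrix $R'$, condition (4) requires $\kappa\le(1-\beta)^2/\beta^2\approx0.0001$.

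3. In each of our counterexamples, the passive action is strictly better at some belief for small $\lambda<0$, and the active action is strictly better there for small $\lambda>0$. Tie-breaking plays no role.

## 5. Whittle index computation

In this section $R=\mathbf 1Q$, so $T_1(\pi)$ is a fixed law $\nu$. It equals $[Q]$ in model A and $\sum_xQ_x[\delta_x]$ in model B. Define
$$
L_k(\pi)=\sum_{t<k}\beta^t\pi P^tc(\cdot,0)+\beta^k\pi P^kc(\cdot,1),\qquad
G(\pi)=\inf_{k\ge1}\frac{L_k(\pi)-L_0(\pi)}{1-\beta^k}.
$$
The description of the passive set through the Gittins-type ratio $G$ is taken from [3]; see also [13] for an earlier use of Gittins indices in maintenance models. The expression in [3] still involves the unknown value function, which we now eliminate.

**Theorem 4.** *In models A and B with $R=\mathbf 1Q$ and arbitrary $P$ and $c$,*
$$
w(\pi)=G(\pi)-\beta\int\inf_{k\ge0}\bigl\{L_k(b)+\beta^kG(\pi)\bigr\}\,\nu(db).
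\tag{5}
$$
*Consider also the truncation of model B in [3]. Its states are pairs $(s,k)$, where $s$ is the last observation and the elapsed time $k$ is capped at $\ell$. Given the costs $\bar c(s,k,a)=\delta_sP^kc(\cdot,a)$, all $K=|\mathcal X|(\ell+1)$ indices of the truncated model can be computed in $O(K\log K)$ arithmetic operations and comparisons.*

The proof is in Section 6.3. For comparison, the general algorithms of [4] and [14] use $O(K^3)$ and $O(K^{2.5286})$ operations.

## 6. Proof of Main Results

We use two facts from linear algebra.

- **(F1)** Affinely independent beliefs are linearly independent. Hence the values $bf$ of a vector $f$ can be prescribed at any two distinct beliefs, or at any three non-collinear beliefs.
- **(F2)** Suppose $g$ is non-constant, and two beliefs agree on $g$ but not on $f$. Then $\mathbf 1,g,f$ are linearly independent, so some row vector $v$ satisfies $v\mathbf 1=vf=0$ and $vg=1$.

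We say that an arm has *reward* $r$ if $c(\cdot,0)=0$ and $c(\cdot,1)=-r$. In that case we write $U_\lambda=-V_\lambda\ge0$.

By (2), $\Delta_\lambda(\pi)$ is Lipschitz in $\lambda$, uniformly in $\pi$.

### 6.1. Proof of Theorem 2

Part 1 follows from Theorem 1, since $\eta\le\kappa$.

#### 6.1.1. Part 2 for model B

We first choose a set of active states that makes the number of future activations depend strongly on the state. We then choose $P$ and $c$ so that waiting moves a belief toward a state where this number is large.

*Step 1: the active states.* Let $x,x'$ attain $\kappa>0$, and put $S=\{y:R_{xy}>R_{x'y}\}$. This is a non-empty proper subset of $\mathcal X$. By contraction, there are unique vectors $N,W$ with
$$W=\mathbf 1+\beta RN,\qquad N_y=W_y\ \ (y\in S),\qquad N_y=0\ \ (y\notin S),$$
and $W\ge\mathbf 1$. We have
$$W_x-W_{x'}=\beta\sum_{y\in S}(R_{xy}-R_{x'y})W_y\ge\beta\kappa\min W .$$
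Therefore $\beta\max W\ge(\beta+\beta^2\kappa)\min W>\min W$. Let $i$ maximize and $j$ minimize $W$; then $i\ne j$.

*Step 2: two beliefs.* Take $g$ positive on $S$ and negative off $S$, with the following magnitudes for a small $\varepsilon>0$.

- If $i$ and $j$ are on the same side of $S$, both get magnitude $\varepsilon$.
- Otherwise, fix a third state. Whichever of $i,j$ is on the opposite side from it gets $\varepsilon$, and the other gets $\varepsilon^2$.

All remaining states get magnitude $1$.

Each of $i,j$ now has a state on the opposite side where $|g|$ is $1/\varepsilon$ times larger. So the set $\{b:bg=0\}$ contains beliefs within $O(\varepsilon)$ of $\delta_i$ and of $\delta_j$. This set is convex and contains an interior belief. Hence, for small $\varepsilon$, there are beliefs $\mu,\pi$, with $\mu$ interior, such that
$$\mu g=\pi g=0,\qquad \beta\mu W>\pi W.\tag{6}$$

*Step 3: the arm.* By (F1), choose $f$ with $\mu f=-(1-\beta)$ and $\pi f=1$. Adding a large multiple of $g$, we may assume $f_y<0$ for $y\notin S$. Take $v$ from (F2) and define $P$ by
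$$bP=\mu+t(bf)v .$$
This is a stochastic matrix for small $t>0$. For every belief $b$, we have $bPg=t\,bf$ and $bP^2=\mu'$, where $\mu'=\mu-t(1-\beta)v$.

Let $V$ be the bounded solution of $V(b)=\min\{0,\ bg+\beta V(bP)\}$, and set
$$c(y,0)=g_y,\qquad c(y,1)=-\beta\sum_{y'}R_{yy'}V(\delta_{y'}).$$
Then $V$ solves (1) at $\lambda=0$, with $H_0(\cdot,1)=0$ and $\Delta_0(b)=bg+\beta V(bP)$.

Since $\mu'P=\mu'$ and $\mu'g=-t(1-\beta)$, we get $V(\mu')=-t$. Consequently
$$\Delta_0(bP)=t(bf-\beta),\qquad \Delta_0(\delta_y)=g_y+O(t).$$
For small $t$, this gives the following signs.

- $\Delta_0>0$ at $\pi P$ and at $\delta_y$ for $y\in S$.
- $\Delta_0<0$ at $\mu'$, and at $\delta_y$ and $\delta_yP$ for $y\notin S$.

By (6), we may also assume $\beta\pi PW>\pi W$. Fix such a $t$.

*Step 4: varying the penalty.* These finitely many signs persist for small $|\lambda|$. So the arm stays passive forever from $\delta_y$ when $y\notin S$, and it is active at $\delta_y$ when $y\in S$. Thus $V_\lambda(\delta_y)=V(\delta_y)+\lambda N_y$, and $H_\lambda(b,1)=\lambda\,bW$ for every $b$. Since the arm is active at $\pi P$,
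$$\Delta_\lambda(\pi)=\lambda(\beta\pi PW-\pi W).$$
The coefficient of $\lambda$ is positive, so the arm is not indexable. ∎

#### 6.1.2. Part 2 for model A

First let $R=I$ and $\lambda<\lambda'$, and suppose activation is optimal at $\pi$ for $\lambda'$. Then $V_{\lambda'}(\pi)=(\pi c(\cdot,1)+\lambda')/(1-\beta)$. The bound $u\le1/(1-\beta)$ gives $(1-\beta)V_\lambda(\pi)\ge\pi c(\cdot,1)+\lambda$, that is, $H_\lambda(\pi,1)\le V_\lambda(\pi)$. So activation is optimal for $\lambda$, and $I$ is safe.

From now on, $\beta+\beta^2>1$ and $R$ is neither a restart nor the identity. We use arms with a reward $r$, for which
$$\Delta_\lambda(b)=br-\lambda+\beta U_\lambda(bR)-\beta U_\lambda(bP).$$
The function $U_0$ is a supremum, over action sequences, of linear functions of $b$. It is therefore convex, and Lipschitz with a constant depending only on $r$ and $\beta$. By uniform convergence of value iteration, it is jointly continuous in $(b,P)$.

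The first lemma describes the obstruction: one activation now ties with at least two activations later.

**Lemma 1.** *The arm is not indexable if some belief $\pi$ satisfies the following.*

1. *$\Delta_0(\pi)=0$.*
2. *$\sup_{k\ge0}\Delta_0(\pi RP^k)<0$.*
3. *At $\lambda=0$, the optimal trajectory from $\pi P$ has a finite initial segment on which $\Delta_0\neq0$ and whose discounted number of activations $N_0$ exceeds $1/\beta$.*

*In condition 3, two consecutive activations suffice. So does a long enough alternation active, passive, active, and so on.*

**Proof.** For $\lambda$ near $0$, condition 2 gives $U_\lambda(\pi R)=0$, and the optimal trajectory from $\pi P$ keeps its initial segment. For $\lambda<\lambda'$ near $0$, use the $\lambda'$-optimal actions at penalty $\lambda$. This gives $U_\lambda(\pi P)\ge U_{\lambda'}(\pi P)+(\lambda'-\lambda)N_0$. Hence
$$\Delta_{\lambda'}(\pi)-\Delta_\lambda(\pi)\ge(\lambda'-\lambda)(\beta N_0-1)>0 .$$
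So $\Delta_\lambda(\pi)$ changes from negative to positive at $0$. The last claim holds because $1+\beta$ and $1/(1-\beta^2)$ both exceed $1/\beta$. ∎

The next lemma constructs $P$ from a stopping problem that involves only $R$. Let
$$\Psi(b)=\sup_{k\ge1}\sum_{j<k}\beta^jbR^jr .$$
This function is convex and Lipschitz, and $\Psi(b)=br+\beta\Psi(bR)^+$.

**Lemma 2.** *Suppose $r$ has a positive entry, and there are a belief $\pi$, an interior belief $\mu$ and a vector $f$ such that*

- *(a) $\pi r=0$, $\Psi(\pi R)<0$ and $\Psi(\mu)=0$;*
- *(b) $\pi f>0$, $\pi Rf<0$ and $\mu f<0$;*
- *(c) either $\Psi(\mu R)>0$, or $\Psi(\mu R)<0<\mu Rf$.*

*Then $R$ is not safe.*

**Proof.** Scale $f$ so that $\max|f|=1$. Put $\alpha=-\Psi(\pi R)>0$ and $\mu_\tau=\mu+\tau(\mu-\pi R)$, so that $\mu_{-1}=\pi R$.

Choose $\varepsilon\in(0,1)$ so that, for $|\tau|\le\varepsilon$, the vector $\mu_\tau$ is a belief, $\Psi(\mu_\tau)\ge-\alpha/4$, and the inequalities for $\mu$ in (b) and (c) hold for $\mu_\tau$. By convexity, $\Psi(\mu_\tau)$ has the sign of $\tau$ on this segment.

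Choose a compact convex neighbourhood $\mathcal K$ of $\pi$ in the simplex on which $bf>0$, $bRf<0$ and $\Psi(bR)<0$. On $\mathcal K$ we have $\Psi(b)=br$. This takes both signs there, because $\pi r=0$, $\pi Rr<0$ and $r$ has a positive entry.

For $0<t\le\varepsilon/3$ and $|s|\le2t$, define a passive matrix by
$$bP_s=\mu_{s+t\,bf}.$$
All estimates below are uniform in $s$.

*Step 1: $\Delta_0$ is close to $\Psi$.* Let $\omega=\max_bU_0(bP_s)$ and $F(b)=br+\beta U_0(bR)$. Splitting an action sequence at its first passive step gives
$$\Psi\le F\le\Psi+\beta\omega,\qquad U_0\le\Psi^++\beta\omega .$$
Hence
$$\omega\le\frac{\max_b\Psi(bP_s)^+}{1-\beta}=O(t),\qquad|\Delta_0-\Psi|\le\omega.\tag{7}$$

*Step 2: $\Delta_0$ increases along the segment.* For small $t$ we have $\omega\le\alpha/4$, so $F(\mu_{-\varepsilon})-F(\mu_{-1})\ge\alpha/2$. By convexity, $\tau\mapsto F(\mu_\tau)$ has slope at least $\alpha/2$ on $[-\varepsilon,\varepsilon]$. The map $\tau\mapsto U_0(\mu_\tau P_s)$ has Lipschitz constant $O(t)$. So, for small $t$, the map $\tau\mapsto\Delta_0(\mu_\tau)$ has slope at least $\alpha/4$ on this interval.

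*Step 3: choice of $s$.* If $s=-2t$, then $\Psi(bP_s)<0$ for all $b$. By (7), $\omega=0$ and $\Delta_0(\mu_s)<0$.

If $s=2t$, we claim that $\Delta_0(\mu_s)>0$. Since $\mu_\tau f<0$, every passive successor of $\mu_s$ is some $\mu_\tau$ with $\tau<s$. If $\Delta_0(\mu_s)\le0$, Step 2 would make it optimal to stay passive forever. Then $0=U_0(\mu_s)\ge\Psi(\mu_s)>0$, a contradiction.

By continuity, there is an $s$ such that $\Delta_0(\mu_s)=0$ for the arm with $P=P_s$. For this arm, Step 2 shows that
$$\Delta_0(bP)\text{ has the sign of }bf,\qquad|\Delta_0(bP)|\ge\alpha t|bf|/4.\tag{8}$$

*Step 4: application of Lemma 1.* By (7), for small $t$ the function $\Delta_0$ takes both signs on $\mathcal K$, so it vanishes at some $\pi'\in\mathcal K$. Also, $\Delta_0(bR)$ has the sign of $\Psi(bR)$ for $b\in\mathcal K$ and for $b=\mu_\tau$ with $|\tau|\le\varepsilon$.

In particular, $\Delta_0(\pi'R)<0$. The numbers $\pi'RP^kf$, $k\ge0$, are negative and bounded away from zero. So (8) gives condition 2 of Lemma 1.

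By (8), activation is strictly optimal at $\pi'P$, which lies on the segment. Under the first alternative of (c), it is also strictly optimal at $\pi'PR$. Under the second, the passive action is strictly optimal at $\pi'PR$, and $\pi'PRf>0$. The next belief is then again a point of the segment at which activation is strictly optimal, and the actions alternate forever. In both cases condition 3 holds. ∎

**Lemma 3.** *Suppose there are a vector $g$, a stationary distribution $\sigma$ of $R$, a maximizer $x$ of $g$ and a belief $b$ such that*
$$\sigma g=0,\qquad (Rg)_x<g_x,\qquad bg=0<bRg .$$
*Then $R$ is not safe.*

**Proof.** Note that $g_x>0$. For small $\theta>0$, put
$$r=g-\theta g_x\mathbf 1,\qquad \pi=\theta\delta_x+(1-\theta)\sigma .$$
Then $r_x>0$ and $\pi R^kr=\theta((R^kg)_x-g_x)\le0$. Equality holds for $k=0$, and the inequality is strict for $k=1$. So $\pi r=0$ and $\Psi(\pi R)<0$.

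For small $\theta$ we also have $br<0<br+\beta bRr\le\Psi(b)$. These inequalities are strict and $|\mathcal X|\ge3$. We may therefore move $b$ slightly so that it is interior and off the line through $\pi$ and $\pi R$.

The open segment from $\pi R$ to $b$ contains a zero $\mu$ of $\Psi$. This belief is interior and has $\mu r<0$, so $\Psi(\mu R)>0$. The beliefs $\pi,\pi R,\mu$ are not collinear, so (F1) supplies $f$, and Lemma 2 applies. ∎

We now go through the possible forms of $R$.

**Case 1: there are several recurrent classes, all of them singletons.** Since $R\ne I$, some transient state $x$ has $R_{xy}>0$ for an absorbing state $y$. Let $z$ be another absorbing state. Let $P$ send $x$ to $z$ and fix all other states. Set $r_z=1$, $r_x=\beta/(1-\beta)$, $r_y=-C$, and $r=0$ elsewhere.

The set $\{b:b_y\ge R_{xy}\}$ contains $\delta_xR$ and is invariant under $P$ and $R$. For large $C$ we have $br\le-1$ on it, so $U_0=0$ and $\Delta_0\le-1$ there. At $\delta_z$, activation is strictly optimal forever and $U_0(\delta_z)=1/(1-\beta)$. Thus $\Delta_0(\delta_x)=0$, and Lemma 1 applies.

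**Case 2: there are several recurrent classes, and one has at least two states.** Pick $x\ne x'$ in that class with $R_{x'x}>0$. Apply Lemma 3 with $g$ the indicator of $x$, with $b=\delta_{x'}$, and with $\sigma$ supported on another class.

In the remaining cases $R$ has a unique stationary distribution $\sigma$. The subspace $\mathcal Z=\{g:\sigma g=0\}$ is invariant under $R$ and has dimension at least two.

**Case 3: $R$ is not a scalar on $\mathcal Z$.** The eigenvectors in $\mathcal Z$ lie in finitely many proper subspaces. The vectors with entries of both signs form a non-empty open subset of $\mathcal Z$. So one of them, say $g$, is not an eigenvector.

The beliefs with $bg=0$ include an interior one, and hence span the annihilator of $g$. Therefore one of them has $bRg\ne0$. After changing the sign of $g$ if necessary, $bRg>0$.

If every maximizer $x$ of $g$ had $(Rg)_x=g_x$, the maximizers would form a closed set for $R$. That set would carry $\sigma$, giving $\sigma g=\max g>0$, a contradiction. So Lemma 3 applies.

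If $R$ is a scalar $\gamma$ on $\mathcal Z$, then $R=\gamma I+(1-\gamma)\mathbf 1\sigma$. By our assumptions, $-1\le\gamma<1$ and $\gamma\ne0$.

**Case 4: $\gamma<0$.** The diagonal of $R$ is non-negative, so $\sigma$ is interior. Choose $r$ with entries of both signs and $\sigma r<0$. Choose distinct interior beliefs $\pi,\mu$ with $\pi r=\mu r=0$.

For $b\in\{\pi,\mu\}$ we have $bR^kr=(1-\gamma^k)\sigma r\le0$, strictly for $k=1$. Hence $\Psi(b)=0$ and $\Psi(bR)<0$. The beliefs $\sigma,\pi,\mu$ are not collinear, so we can take $\sigma f=0$, $\pi f=1$ and $\mu f=-1$. Then $\pi Rf=\gamma<0<-\gamma=\mu Rf$. Lemma 2 applies with the second alternative of (c).

**Case 5: $0<\gamma<1$.** Take an interior belief $\pi_0\ne\sigma$ and put $\mu=\pi_0R$, which is interior and differs from $\pi_0$. Choose $g\ne0$ with $\pi_0g=\sigma g=0$. Choose $f$ with $\pi_0f=1$ and $\mu f=-1$, so that $\sigma f<-1$. Take $v$ from (F2).

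For $\varepsilon>0$, let
$$\alpha=(1+\varepsilon)/\gamma,\qquad \theta=1+\beta(\alpha-1)+\beta^2\varepsilon,\qquad \xi=\max\{\gamma\theta,\gamma^2\alpha\}.$$
At $\varepsilon=0$ we have $\xi=\gamma+\beta(1-\gamma)<1$, so we can fix $\varepsilon>0$ with $\xi<1$. For small $t>0$, define
$$r=g-t\mathbf 1,\qquad bP=\mu+t\alpha(bf)v,\qquad \pi=\pi_0+t\theta v .$$

The set $\mathcal S=\{b:bg\le t\xi,\ bf\le-1\}$ is invariant under $R$, and $P$ maps every belief with $bf\le-1$ into $\mathcal S$. Therefore $U_0=0$ and $\Delta_0\le t(\xi-1)<0$ on $\mathcal S$. This set contains $\pi R$.

The beliefs $\pi P$, $\pi PR$ and $\pi PR^2$ all have $bf\le-1$. Their values of $bg$ are $t\alpha$, $t(1+\varepsilon)$ and $t\gamma^2\alpha$, so the last one lies in $\mathcal S$. It follows that
$$U_0(\pi PR)=\Delta_0(\pi PR)=t\varepsilon>0,\qquad U_0(\pi P)=\Delta_0(\pi P)=t(\alpha-1+\beta\varepsilon)>0 .$$
Finally, $\Delta_0(\pi)=t(\theta-1)-\beta U_0(\pi P)=0$. Lemma 1 applies, which completes part 2. ∎

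#### 6.1.3. Part 3

Let row 2 of $R'$ be $\kappa\delta_2+(1-\kappa)\delta_3$, and let all its other rows be $\delta_3$. Let $P$ send state 1 to state 2 and every other state to state 3. Take the reward $r_1=\beta/(1-\beta\kappa)$, $r_2=1$, and $r=-1$ elsewhere.

For $|\lambda|<1$, we have $U_\lambda(\delta_3)=0$ and $U_\lambda(\delta_2)=(1-\lambda)/(1-\beta\kappa)$. Therefore
$$\Delta_\lambda(\delta_1)=\lambda\Bigl(\frac{\beta}{1-\beta\kappa}-1\Bigr).$$
So $R'$ is not safe when $\beta+\beta\kappa>1$. Part 1 gives the other direction.

Let row 1 of $R''$ be $\kappa\delta_2+(1-\kappa)\delta_3$, and let all its other rows be $\kappa\delta_1+(1-\kappa)\delta_3$. Suppose $\beta+\beta^2\kappa\le1$. Take any $P$ and $c$, and use the notation from the proof of Theorem 1.

The function $h_1$ attains its maximum $\overline h$ at $\delta_i$ and its minimum $\underline h$ at $\delta_j$, where $\{i,j\}=\{1,2\}$. By (3), $h_0\le\beta\overline h$. If $\underline h<\beta\overline h$, then (2) gives $u(\delta_j)\le\beta\overline h$. In that case
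$$\overline h-\underline h=\beta\kappa\bigl(u(\delta_j)-u(\delta_i)\bigr)\le\beta^2\kappa\overline h\le(1-\beta)\overline h,$$
a contradiction. Hence $h_1\ge\beta\overline h\ge h_0$, and $R''$ is safe by (2). Part 2 gives the other direction. ∎

### 6.2. Proof of Theorem 3

#### 6.2.1. Part 1

If $q=0$, then $T_1$ is constant. If $p_0=0$, then $T_1(\pi)\le T_0(\pi)+T_1(\pi')$ as measures. In both cases $\eta=0$. In general $\eta\le\zeta$. Apply Theorem 1. ∎

#### 6.2.2. Part 2

We show that the cost is submodular in the cumulative activation counts. This viewpoint comes from the theory of multimodular open-loop control [15, 16], and the final comparison is Topkis's argument [17].

Fix the initial belief $\pi$. Until the first report, a deterministic policy is a sequence $a_0,a_1,\dots$, which we encode by $k_t=\sum_{s<t}a_s$. The set of such sequences $k$ is closed under pointwise maximum $\vee$ and minimum $\wedge$.

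Let $m_t(x)$ be the probability that $X_t=x$ and no report has arrived. Then $m_0=\pi$, $m_t\mathbf 1=\zeta^{k_t}$, and
$$m_{t+1}=q^{a_t}m_tP+(\zeta^{a_t}-q^{a_t})\zeta^{k_t}Q .$$
By induction,
$$
m_t=\zeta^{k_t}Q+q^{k_t}(\pi-Q)P^t+\sum_{s<t}\zeta^{k_s}q^{k_t-k_s}\,Q(P^{t-s}-P^{t-s-1}).
\tag{9}
$$

Following $k$ until the first report and acting optimally afterwards costs
$$
J_\lambda(k)=\sum_{t\ge0}\beta^t\bigl(m_t\rho+q^{a_t}m_t(\phi-\rho)\bigr)+\Omega_\lambda N(k),
$$
where
$$\Omega_\lambda=\lambda+\beta p_1\sum_xQ_xV_\lambda(\delta_x),\qquad N(k)=\sum_{t\ge0}\beta^ta_t\zeta^{k_t}.$$
The function $\Omega_\lambda$ is strictly increasing in $\lambda$. The minimum of $J_\lambda$ is attained and equals $V_\lambda(\pi)$. The optimal actions at $\pi$ are exactly the values $k_1$ of the minimizers.

Put $E(j)=\sum_{i<j}\zeta^i$. Then $a_t\zeta^{k_t}=E(k_{t+1})-E(k_t)$, and so
$$
N(k)=(1-\beta)\sum_{t\ge1}\beta^{t-1}E(k_t),\qquad
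q^{a_t}\zeta^{k_t}=\zeta^{k_t}-(1-q)\bigl(E(k_{t+1})-E(k_t)\bigr).
\tag{10}
$$

By (9), (10) and Assumption 1, each per-step cost is a sum of two kinds of terms. The first kind depend on a single coordinate of $k$. The second are non-negative multiples of $\psi(k_s,k_{t})$ or $\psi(k_s,k_{t+1})$ with $s<t$, where $\psi(i,j)=\zeta^iq^{j-i}$ for $i\le j$.

The function $\psi$ is submodular. Comparable pairs give equality. For the remaining pairs we may assume $i\le i'\le j'\le j$, and then
$$
\psi(i,j)+\psi(i',j')-\psi(i,j')-\psi(i',j)
=\zeta^iq^{j'-i'}(\zeta^{i'-i}-q^{i'-i})(1-q^{j-j'})\ge0 .
$$
Hence $J_\lambda(k\vee k')+J_\lambda(k\wedge k')\le J_\lambda(k)+J_\lambda(k')$.

Now let $\lambda<\lambda'$, and let $k$ and $k'$ minimize $J_\lambda$ and $J_{\lambda'}$, respectively. Then
$$
0\le J_\lambda(k\vee k')-J_\lambda(k)\le J_\lambda(k')-J_\lambda(k\wedge k')
\le-(\Omega_{\lambda'}-\Omega_\lambda)\bigl(N(k')-N(k\wedge k')\bigr).
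$$
So $N(k')\le N(k\wedge k')$. Since $E$ is non-decreasing and $E(0)<E(1)$, equation (10) forces $k'_1\le k_1$. Thus, if activation is optimal at $\pi$ for $\lambda'$, it is optimal for $\lambda$. ∎

#### 6.2.3. Part 3

Let $P$ be deterministic, with $1\to2\to3\to4\to4$ and $5\to4$, and let $Q=\delta_5$. Fix $0<\varepsilon<q(1-\beta)$ and take the reward
$$r=\bigl(\beta^2(1+\varepsilon),\ \beta,\ 1,\ -1/p_0,\ -(q-\varepsilon)/p_0\bigr)^{\mathsf T}.$$
Let $|\lambda|$ be small. Then $U_\lambda=0$ on beliefs supported by $\{4,5\}$, and $U_\lambda(\delta_3)=1-\lambda$.

An unreported activation at $\delta_2$ leads to the unnormalized belief $q\delta_3+p_0\delta_5$, whose reward is $\varepsilon$. So
$$U_\lambda(\delta_2)=\max\{\beta(1-\lambda),\ \beta-\lambda+\beta(\varepsilon-\zeta\lambda)\}=\beta(1+\varepsilon)-\lambda(1+\beta\zeta).$$

After an activation at $\delta_1$, every reachable belief is supported by $\{4,5\}$ or is proportional to one of
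$$q\delta_2+p_0\delta_5,\qquad q\delta_3+p_0\delta_4,\qquad q(q\delta_3+p_0\delta_4)+\zeta p_0\delta_5 .$$
All of these have negative reward, so the continuation value is zero. Therefore
$$\Delta_\lambda(\delta_1)=r_1-\lambda-\beta U_\lambda(\delta_2)=\lambda(\beta+\beta^2\zeta-1),$$
and the arm is not indexable. ∎

### 6.3. Proof of Theorem 4

Let $\Omega_\lambda=\lambda+\beta\int V_\lambda\,d\nu$. Splitting at the first activation gives $V_\lambda(b)=\inf_{k\ge0}\{L_k(b)+\beta^k\Omega_\lambda\}$. Hence $\lambda=\Lambda(\Omega_\lambda)$, where
$$\Lambda(\Omega)=\Omega-\beta\int\inf_{k\ge0}\{L_k(b)+\beta^k\Omega\}\,\nu(db).$$
The function $\Lambda$ has slope at least $1-\beta$, so it is strictly increasing.

A belief $\pi$ lies in $\mathcal W_\lambda$ exactly when $L_k(\pi)+\beta^k\Omega_\lambda<L_0(\pi)+\Omega_\lambda$ for some $k\ge1$. This is equivalent to $G(\pi)<\Omega_\lambda$, and hence to $\Lambda(G(\pi))<\lambda$. This proves (5).

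The same argument applies to the truncated model. There, let $L_j(s)$ be the quantity $L_j$ at the state $(s,0)$, and let $L_\infty(s)$ be its limit. Consider the planar points $(\beta^j,L_j(s))$, with $\beta^\infty=0$. Those with $j\ge\ell$ are collinear, so only $j\in\{0,\dots,\ell,\infty\}$ matter. We have
$$G(s,k)=\min_{j>k}\frac{L_j(s)-L_k(s)}{\beta^k-\beta^j}.$$
This is minus the slope of the rightmost edge of the lower convex hull of the points with $j\ge k$.

Insert the points in the order $\infty,\ell,\dots,0$, keeping the hull on a stack as in Graham's scan [18]. Each point is pushed once and popped at most once, so all values $G(s,k)$ are found in $O(K)$ operations.

The final hulls describe the piecewise linear functions $\Omega\mapsto\min_j\{L_j(s)+\beta^j\Omega\}$, which have at most $K$ breakpoints in total. Sort these breakpoints together with the $K$ values of $G$, and sweep once while updating the slope and intercept of $\Lambda$. This evaluates every $\Lambda(G(s,k))$ in $O(K\log K)$ operations. ∎

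## 7. Conclusion

We examined how much of the restart property is needed for indexability. If activation reveals the new state, the answer is governed by the Dobrushin coefficient of the active matrix, with two sharp thresholds that differ by a factor of $\beta$. If nothing is observed and $\beta>(\sqrt5-1)/2$, restarts and the identity are the only matrices that guarantee indexability. For deteriorating arms, however, arbitrary losses of commands and reports are harmless. For perfect restarts, the index has an explicit form in both observation models.

Two cases are not settled here: the converse for two hidden states, and the safe matrices of model A for $1/2<\beta\le(\sqrt5-1)/2$.
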